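\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dv}{div}

\title{On the Languages that RNNs Learn\\ under Langevin Training with a Bounded Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LSTMs are observed to learn counting from short examples much better than GRUs do. The usual explanation compares idealized networks and does not involve training. We prove the separation for a training procedure: gradient descent with Gaussian noise (Langevin dynamics) on a fixed finite sample, with a smooth bounded loss and no weight decay, applied to all the weights of a one-layer network with one-hot inputs. In the limit of long training, the LSTM with $\tanh$ output learns exactly the languages of real-time counter machines with resets. The GRU, the $\tanh$ Elman network and the LSTM with coupled gates learn exactly the regular languages. Inside the class, given enough width, enough examples and small enough noise, training from any initialization for a long time $t$ yields with high probability a network that is correct on every word of length up to $e^{\Omega(\sqrt t)}$. Outside the class, no width, sample or noise level makes the range of correctness grow without bound. We also prove that the LSTM learns the word problem of a finitely generated group exactly when the group is virtually abelian. The results are asymptotic: we bound neither the length of the training words nor the time at which generalization begins.
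\end{abstract}

\section{Introduction}

Recurrent architectures that look alike can generalize very differently. \citet{weiss} found that an LSTM trained on short words of $a^nb^n$ or $a^nb^nc^n$ turns some of its cells into counters and stays correct on longer words, while a GRU does not. Their explanation was that an LSTM whose gates are exactly $0$ or $1$ can act as a counter machine, whereas a GRU of finite precision has finitely many states. \citet{merrill19} and \citet{hierarchy} developed this into a theory of \emph{saturated} networks, whose weights are scaled to infinity. Its predictions agree well with later experiments \citep{suzgun,deletang}.

This explanation is incomplete in two ways. First, the existence of counting weights does not imply that training finds them, since a finite sample is also fitted by networks that do not count. Second, nothing obliges a network to saturate, and unsaturated squashing networks are not finite automata. With unbounded time they are universal \citep{kilian}. They can also count by analog means \citep{rodriguez}, and \citet{weightspace} report GRUs, constructed rather than trained, that count exactly for about a million steps. Weiss et al.\ were interested in networks obtained by back-propagation, and they left open both the characterization of the learnable models and the question of which behaviors an architecture can discover and keep.

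We answer the first question, and give an asymptotic answer to the second, for one training procedure. The procedure is gradient descent with Gaussian noise, a bounded loss and no weight decay. The networks have ordinary sigmoid and $\tanh$ units, their weights are finite at all times, and every weight is trained. The sample stays fixed, and we ask whether the network becomes correct on all words up to a length that tends to infinity with the training time. The answers are as follows (Theorem~\ref{thm:main} and Corollary~\ref{cor:groups}).

\begin{center}
\begin{tabular}{lll}
\hline
Architecture & Languages learned & Groups learned\\
\hline
LSTM ($\tanh$ output) & real-time counter & virtually abelian\\
LSTM with coupled gates & regular & finite\\
GRU & regular & finite\\
Elman network ($\tanh$) & regular & finite\\
\hline
\end{tabular}
\end{center}

The main step is to derive saturation from the training dynamics. The noise makes the weights grow like $\sqrt t$, and we find the exact limit law of the rescaled weights. It is a Gaussian, reweighted by the number of training errors of the saturated network (Theorem~\ref{thm:limit}). Long training therefore samples a discrete machine that is likely to fit the data.

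Several ingredients come from earlier work. Gradient noise has been used to train networks on algorithmic tasks \citep{neelakantan}, and norm growth has been linked to saturation in transformers \citep{normgrowth}. Langevin training with a confining penalty approaches a Gibbs distribution, which underlies many analyses of it \citep{welling,raginsky,tsipory}. Without such a penalty, as here, a bounded loss admits no equilibrium distribution. Explaining generalization by the volume that a function occupies in weight space is also an established idea \citep{valle,buzaglo}. To our knowledge, however, the languages learned by a gradient method have not previously been determined for the LSTM or the GRU.

\section{The RNN Models and Their Training}\label{sec:models}

Fix a finite alphabet $\Sigma$ and identify each letter with its one-hot vector. A network has one layer of width $d$ and starts from the zero state. We index positions in a word by $j$ and reserve $t$ for training time. Each $A^*$ below is an affine map $A^*(x,h)=W^*x+U^*h+b^*$ with its own weights, $\sigma$ is the logistic function, and $\circ$ is the coordinatewise product.

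\paragraph{Elman network (SRNN)} The update \citep{elman} is $h_j=\tanh A^h(x_j,h_{j-1})$.

\paragraph{GRU} The gates \citep{cho} are $z_j=\sigma(A^z(x_j,h_{j-1}))$ and $r_j=\sigma(A^r(x_j,h_{j-1}))$, and
\[
\tilde h_j=\tanh A^h(x_j,r_j\circ h_{j-1}),\qquad h_j=z_j\circ h_{j-1}+(1-z_j)\circ\tilde h_j .
\]

\paragraph{LSTM} The gates $f_j,i_j,o_j$ are obtained by applying $\sigma$ to $A^f,A^i,A^o$ at $(x_j,h_{j-1})$, and
\[
\tilde c_j=\tanh A^c(x_j,h_{j-1}),\qquad c_j=f_j\circ c_{j-1}+i_j\circ\tilde c_j,\qquad h_j=o_j\circ\tanh c_j .
\]
This is the usual form of the network of \citet{lstm}. The \emph{coupled} LSTM uses $i_j=1-f_j$.

\paragraph{Recognition} The score of a word $w$ is $F_\theta(w)=v\cdot h_{|w|}+v_0$, and $w$ is accepted if its score is positive. The vector $\theta\in\R^D$ collects all weights and biases, including $v$ and $v_0$. Given a target language $L$, a network is \emph{correct up to $n$} if it agrees with $L$ on the set $\Sigma^{\le n}$ of all words of length at most $n$.

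\paragraph{Loss} Fix a smooth function $\ell:\R\to\R$ such that $\ell,\ell',\ell''$ are bounded, the limits $\ell(\pm\infty)$ exist, and
\[
\Delta:=\ell(-\infty)-\ell(+\infty)>0 .
\]
Examples are the squared error of a sigmoid output, $\ell(u)=\sigma(-u)^2$, and cross-entropy with a numerical guard, $\ell(u)=-\log(\epsilon+(1-2\epsilon)\sigma(u))$ for $0<\epsilon<1/2$. A \emph{sample} is a finite set $S\subseteq\Sigma^*$, labeled by $\chi(w)=1$ for $w\in L$ and $\chi(w)=-1$ otherwise. The training loss is
\[
\Lambda(\theta)=\sum_{w\in S}\ell\big(\chi(w)F_\theta(w)\big).
\]

\paragraph{Training} From an arbitrary initial point $\theta_0$, the weights follow
\begin{equation}\label{eq:train}
d\theta_t=-\nabla\Lambda(\theta_t)\,dt+\sqrt{2/\beta}\;dB_t ,
\end{equation}
where $B$ is a standard Brownian motion and $\beta>0$ is constant. Large $\beta$ means small noise. Discrete steps are treated in Section~\ref{sec:training}.

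\section{Power of Counter Machines}

A \emph{counter machine} \citep{fischer} has a finite state set $Q$, an initial state, and $k$ integer counters that start at zero. It makes one transition per letter. The letter, the state and the \emph{zero pattern} (which counters are zero) determine the next state and one operation for each counter: add $1$, subtract $1$, do nothing, or reset to zero. Acceptance depends on the final state and zero pattern. We call the languages of these machines \emph{counter languages}.

With $k=0$ we obtain the regular languages. Both classes are closed under Boolean operations, by running machines in parallel. Allowing the addition of other fixed integers adds no power, and the simplified machines of Weiss et al.\ are strictly weaker \citep{merrill20}.

To see what the class contains, consider tracking the state of a group. Let $\Gamma$ be a group with a finite generating set $\Sigma$ closed under inverses. Its \emph{word problem} is the set of words whose product is the identity. This language is regular exactly when $\Gamma$ is finite \citep{anisimov}. A group is \emph{virtually abelian} if it has an abelian subgroup of finite index.

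\begin{theorem}\label{thm:groups}
The word problem of a finitely generated group is a counter language if and only if the group is virtually abelian.
\end{theorem}

The proof is in Appendix~\ref{app:groups}. \citet{eko} proved the corresponding statement for nondeterministic \emph{blind} counter machines, which cannot inspect their counters while reading. Our machines are deterministic, but they can test and reset their counters at every step.

For example, read a word over $\{N,E,S,W\}$ as a path in the square grid. The closed paths form the word problem of $\Z^2$, which is a counter language. The closed paths of zero signed area form the word problem of the integer Heisenberg group, which is not virtually abelian. This second language needs only logarithmic memory, so the usual argument that counts configurations does not exclude it.

\section{Saturated RNNs as Counter Machines}\label{sec:sat}

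From now on, $\cC$ denotes the counter languages when the architecture is the LSTM, and the regular languages when it is the SRNN, the GRU or the coupled LSTM.

For $y\in\R^D$, the \emph{saturated network at $y$} is obtained by replacing $\sigma$ with the $0/1$ step function, and each $\tanh$ of an affine map with the $\pm1$ sign function. Ties take the lower value, and the factor $\tanh c_j$ is unchanged. We write $L_y$ for its language.

This notion is due to \citet{merrill19}, who showed that saturated SRNNs and GRUs are finite automata and placed saturated LSTMs between the simplified and the general counter machines. We need versions of these facts that hold for almost every $y$, on open sets of $y$, and at finite scales. They are proved in Appendix~\ref{app:sat}.

\paragraph{The gap} In a saturated run, every coordinate of $h_j$ and of $r_j\circ h_{j-1}$ lies in
\[
\cT=\{\tanh n:n\in\Z\}\cup\{-1,1\}.
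\]
Let $\gap(y)$ be the smallest absolute value of $v\cdot h+v_0$ or of a coordinate of any $A^*(x,h)$, over all $x\in\Sigma$ and $h\in\cT^d$. The minimum is attained because $\cT$ is compact. As $\cT$ is countable, the gap vanishes only on a countable union of hyperplanes. So $\gap(y)>0$ for almost every $y$.

\begin{lemma}\label{lem:track}
Let $\kappa=\gap(y)>0$. For all sufficiently large $s$ and all words $w$ with $|w|\le e^{\kappa s/5}$, the ordinary network with weights $sy$ accepts $w$ if and only if $w\in L_y$, and $|F_{sy}(w)|\ge\kappa s/2$. On these words each coordinate of its state is within $6e^{-\kappa s/10}$ of the saturated one.
\end{lemma}

\begin{lemma}\label{lem:upper}
If $\gap(y)>0$, then $L_y\in\cC$.
\end{lemma}

Let $\gamma$ be the standard Gaussian measure on $\R^D$.

\begin{lemma}\label{lem:lower}
For every $L\in\cC$ there is a width $d_0(L)$ such that, for all $d\ge d_0(L)$,
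\[
\gamma\{y:L_y=L\}\ge e^{-O(D\log D)},
\]
with an absolute implied constant. If $L$ has a machine with state set $Q$ and $k$ counters (with $k=0$ in the regular case), then $d_0(L)$ is polynomial in its table size $|Q||\Sigma|2^k$.
\end{lemma}

\section{Training Results}\label{sec:training}

Can training reach these machines, and can it settle on anything else? Our main theorem answers both questions.

\begin{theorem}\label{thm:main}
Let one of the four architectures of Section~\ref{sec:models} be trained by \eqref{eq:train} on a sample labeled by $L$.
\begin{enumerate}
\item[(a)] Let $L\in\cC$, $d\ge d_0(L)$ and $0<\delta<1$. There are $N$, $\beta_0$ and $c>0$ such that, for every sample $S\supseteq\Sigma^{\le N}$, every $\beta\ge\beta_0$ and every $\theta_0$,
\[
\Pr\Big[\theta_t\text{ is correct up to }e^{c\sqrt{t/\beta}}\Big]\ge1-\delta
\quad\text{for all sufficiently large }t .
\]
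\item[(b)] Let $L\notin\cC$. For every $d$, $S$, $\beta$ and $\theta_0$, and every function $n_t\to\infty$,
\[
\Pr[\theta_t\text{ is correct up to }n_t]\to0\quad\text{as }t\to\infty .
\]
\end{enumerate}
\end{theorem}

We say that the architecture \emph{learns} $L$ when the conclusion of (a) holds for all large $d$. Theorem~\ref{thm:groups} and Anisimov's theorem then give the last column of the table in the introduction.

\begin{corollary}\label{cor:groups}
The LSTM learns the word problem of a finitely generated group if and only if the group is virtually abelian. The SRNN, the GRU and the coupled LSTM learn it if and only if the group is finite.
\end{corollary}

\paragraph{Noise saturates the network} Theorem~\ref{thm:main} rests on the following limit theorem, which is not specific to recurrent networks.

\begin{theorem}\label{thm:limit}
Let $V:\R^D\to\R$ be smooth and bounded, and suppose that $V_\infty(y)=\lim_{s\to\infty}V(sy)$ exists for almost every $y$. Let $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$, with any initial point. Then the law of $X_t/\sqrt{2t}$ converges in total variation to the probability measure proportional to $e^{-V_\infty(y)}\gamma(dy)$.
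\end{theorem}

The theorem assumes no bound on $\nabla V$. This matters because the gradients of an RNN with large weights are tiny in most places and can be huge near the boundaries between behaviors. The proof, in Appendix~\ref{app:limit}, uses a weak form of the dynamics in which $V$ is never differentiated.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\err_S(y)$ be the number of words of $S$ on which $L_y$ and $L$ disagree. By Lemma~\ref{lem:track}, for almost every $y$,
\[
\lim_{s\to\infty}\Lambda(sy)=|S|\,\ell(+\infty)+\Delta\err_S(y).
\]
The process $X_t=\theta_{\beta t}$ satisfies the hypotheses of Theorem~\ref{thm:limit} with $V=\beta\Lambda$. Put $s_t=\sqrt{2t/\beta}$. Then the law of $\theta_t/s_t$ converges in total variation to
\[
\pi(dy)=Z^{-1}e^{-\beta\Delta\err_S(y)}\gamma(dy),
\]
where $Z$ is the normalizing constant. Hence, for any Borel sets $E_t\subseteq\R^D$,
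\begin{equation}\label{eq:transfer}
\Pr[\theta_t\in E_t]=\pi\{y:s_ty\in E_t\}+o(1).
\end{equation}
Let $Y=\{y:L_y=L\}$. For a set of words $P$, let $Y_P$ be the set of $y$ for which $L_y$ agrees with $L$ on $P$. The sets $Y_{\Sigma^{\le n}}$ decrease to $Y$ as $n\to\infty$.

(a) By Lemma~\ref{lem:lower}, $p:=\gamma(Y)>0$. Choose $N$, $\beta_0$ and $\kappa>0$ so that each of
\[
\gamma(Y_{\Sigma^{\le N}}\setminus Y),\qquad e^{-\beta_0\Delta},\qquad\gamma\{\gap\le\kappa\}
\]
is less than $\delta p/3$. Since $\err_S=0$ on $Y$, we have $Z\ge p$. Since $\err_S\ge1$ outside $Y_{\Sigma^{\le N}}$, it follows that $\pi(Y\cap\{\gap>\kappa\})>1-\delta$. For each $y$ in this set, Lemma~\ref{lem:track} shows that $s_ty$ is correct up to $e^{\kappa s_t/5}$ once $t$ is large. Fatou's lemma and \eqref{eq:transfer} give the claim with $c=\sqrt2\,\kappa/5$.

(b) Fix $n$. By \eqref{eq:transfer}, Lemma~\ref{lem:track} and dominated convergence, the probability that $\theta_t$ is correct up to $n$ tends to $\pi(Y_{\Sigma^{\le n}})$. This number bounds the upper limit of the probability in (b). As $n\to\infty$ it tends to $\pi(Y)$, which is $0$ by Lemma~\ref{lem:upper}.
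\end{proof}

\paragraph{The learned mechanism} The proof also describes how the trained LSTM works. By Lemma~\ref{lem:track}, with probability at least $1-\delta$ each cell stays within $o(1)$ of an integer counter on all the words in (a). This is the mechanism that Weiss et al.\ observed. They also observed that it eventually drifts. At finite weights a forget gate is at most $\sigma(\|\theta\|_1)$, so no cell exceeds $1+e^{\|\theta\|_1}$ in absolute value. As $\|\theta_t\|_1=O(\sqrt t)$ in probability, a cell cannot count in unit steps beyond $e^{O(\sqrt t)}$.

\paragraph{Small samples} Theorem~\ref{thm:main} asks for one network that is right on all words at once. If we only ask that each word be classified correctly with high probability, the classes stay the same, and polynomially many well-chosen examples suffice. Define
\[
q(w)=\lim_{t\to\infty}\Pr[\theta_t\text{ misclassifies }w].
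\]
By \eqref{eq:transfer} and Lemma~\ref{lem:track}, the limit exists and equals $1-\pi(Y_{\{w\}})$.

\begin{proposition}\label{prop:few}
If $L\in\cC$, $d\ge d_0(L)$ and $0<\delta<1$, there is a sample of $O(\delta^{-1}D\log D)$ words for which $\sup_wq(w)\le\delta$ whenever $\beta$ is large enough. If $L\notin\cC$, then $\sup_wq(w)\ge1/2$ for every $d$, $S$ and $\beta$.
\end{proposition}

\begin{proof}
For the first claim we use the halving argument \citep[see][]{littlestone}. Start with $S=\emptyset$. While some $w$ satisfies $\gamma(Y_{S\cup\{w\}})<(1-\delta/2)\gamma(Y_S)$, add it to $S$. Since $\gamma(Y_S)\ge p=\gamma(Y)$ throughout, at most $(2/\delta)\log(1/p)$ words are added, and Lemma~\ref{lem:lower} bounds this number. For the final sample, $Z\ge\gamma(Y_S)\ge p$ gives $q(w)\le\delta/2+e^{-\beta\Delta}/p$ for every $w$.

For the second claim, suppose that $\sup_wq(w)\le1/2-\epsilon$ for some $\epsilon>0$. Under $\pi$, the language $L_y$ lies almost surely in the countable class $\cC$. Keep finitely many of these languages, of total mass more than $1-\epsilon$. On each word, the kept languages that agree with $L$ have mass more than $1/2$. So $L$ is their weighted majority, and $L\in\cC$ by Boolean closure.
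\end{proof}

\paragraph{Discrete steps} The algorithm corresponding to \eqref{eq:train} starts at $\theta^{(0)}=\theta_0$ and iterates
\[
\theta^{(\nu+1)}=\theta^{(\nu)}-\eta_\nu\nabla\Lambda(\theta^{(\nu)})+\sqrt{2\eta_\nu/\beta}\;\xi_\nu,\qquad\eta_\nu=\eta\,(\nu+1)^{-\alpha},
\]
with independent standard Gaussian vectors $\xi_\nu$. Let $t_\nu=\eta_0+\dots+\eta_{\nu-1}$.

\begin{proposition}\label{prop:discrete}
Fix $d$, $S$, $\beta$ and $\theta_0$. For every $\alpha<1$ close enough to $1$ there is a constant $C$ such that, for all $0<\eta\le1$ and all $\nu$, the laws of $\theta^{(\nu)}$ and $\theta_{t_\nu}$ are within $C\eta$ in total variation.
\end{proposition}

The proof is in Appendix~\ref{app:discrete}. Both parts of Theorem~\ref{thm:main} therefore hold for the discrete algorithm, up to an additive error $C\eta$ in the probabilities. Since $t_\nu\ge\eta\nu^{1-\alpha}$, the number of back-propagation steps needed in (a) to become correct up to $n$ is polynomial in $\log n$, with all other parameters fixed.

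\section{Conclusions}

Under Langevin training with a bounded loss and no weight decay, the one-layer LSTM learns exactly the counter languages in the limit of long training. The GRU, the SRNN and the coupled LSTM learn exactly the regular languages. In this setting saturation is a consequence of training, and the separation proposed by \citet{weiss} needs no assumption on numerical precision.

Our results do not show that learning is efficient. We give no bound on the length of the training words or on the time at which generalization begins, and the proof relies on the noise to explore the weight space. The negative results concern $t\to\infty$ with the sample and the noise fixed, so they do not exclude a GRU that counts well at some intermediate time. We also do not cover noiseless training, unbounded losses, trained embeddings, ReLU networks or LSTMs with identity output. The classes may be different in those settings.

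\appendix
\section*{Appendix}

\section{Saturated Networks}\label{app:sat}

In this appendix $\|\cdot\|$ is the maximum norm, bars mark the values of the saturated run, and $R=\|y\|_1$.

\paragraph{Proof of Lemma~\ref{lem:track}}
Put $\epsilon=2e^{-\kappa s/2}$ and $n=e^{\kappa s/5}$. Take $s$ so large that
\[
3\epsilon n^2=6e^{-\kappa s/10}\le\kappa/(2R).
\]
Suppose that the vector fed to an affine map, or to the score, is within $\kappa/(2R)$ of its saturated value. Then each resulting coordinate has the saturated sign and has absolute value at least $\kappa s/2$. The corresponding gate or candidate is thus within $\epsilon$ of its saturated value. It remains to show, by induction on $j\le n$, that all state errors at step $j$ are at most $3\epsilon j^2$.

\emph{LSTM and coupled LSTM.} Let $e_j=\|c_j-\bar c_j\|$. The term $i_j\circ\tilde c_j$ has error at most $2\epsilon$, and
\[
f_j\circ c_{j-1}-\bar f_j\circ\bar c_{j-1}=f_j\circ(c_{j-1}-\bar c_{j-1})+(f_j-\bar f_j)\circ\bar c_{j-1}.
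\]
As $\|\bar c_{j-1}\|\le j-1$, we get $e_j\le e_{j-1}+\epsilon(j+1)$. Hence $e_j\le2\epsilon j^2$ and $\|h_j-\bar h_j\|\le e_j+\epsilon\le3\epsilon j^2$.

\emph{GRU.} Let $e_j=\|h_j-\bar h_j\|$ and assume $e_{j-1}\le3\epsilon(j-1)$. The gates $z_j$ and $r_j$ have error at most $\epsilon$, so $r_j\circ h_{j-1}$ has error at most $3\epsilon j$. Then $\tilde h_j$ has error at most $\epsilon$. The error in $z_j$ contributes at most $2\epsilon$ to $h_j$, so $e_j\le e_{j-1}+3\epsilon\le3\epsilon j$.

\emph{SRNN.} The error is at most $\epsilon$ at every step. \qed

\paragraph{Proof of Lemma~\ref{lem:upper}}
In the saturated SRNN and GRU, $\bar h_j\in\{-1,0,1\}^d$. In the saturated coupled LSTM each cell is either kept or overwritten by $\pm1$, so $\bar c_j\in\{-1,0,1\}^d$ and $\bar o_j\in\{0,1\}^d$. These three networks are finite automata.

For the LSTM, choose an integer $K\ge1$ with $R(1-\tanh K)<\gap(y)$. Clipping the cells to $[-K,K]$ before computing $\bar h_j$ changes the sign of no pre-activation and of no score. A counter machine stores $\bar o_j$ and the clipped cells in its state. For each cell, with value $c$, it stores the excess $\max(|c|-K,0)$ in a counter. The state determines acceptance, and together with the next letter it determines all gates and candidates.

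If a cell's forget gate is $0$, its new value is a known element of $\{-1,0,1\}$, and the machine resets the counter. Otherwise a known $a\in\{-1,0,1\}$ is added to the cell. The new clipped value and the change in the excess are then determined by $a$, the old clipped value, and whether the excess is zero. \qed

\paragraph{Proof of Lemma~\ref{lem:lower}}
Let $M$ be a machine for $L$ with $k$ counters, where $k=0$ unless the architecture is the LSTM. We build weights $y^*$ with $L_{y^*}=L$ such that every pre-activation and score in every saturated run has absolute value at least $1/2$. One layer cannot test and update a counter in the same step in an arbitrary way, so we let the counters lag behind the finite control.

\emph{Bits.} Set $f=0$ and $i=o=1$ in an LSTM unit, or $z=0$ and $r=1$ in a GRU unit, using biases $\pm1$. Such a unit, like an SRNN unit, outputs $\pm\tau$ according to the sign of an affine function of $(x_j,h_{j-1})$. Here $\tau=\tanh1$ for the two LSTMs and $\tau=1$ otherwise. Pair it with a second such unit whose affine function is the constant $1$. The sum of the two outputs, divided by $2\tau$, is a \emph{bit}. A bit is linear in $h_j$, equals $0$ at $j=0$, and afterwards equals a threshold function of $(x_j,h_{j-1})$ of our choice.

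\emph{A delayed controller.} Let $(q_j,n_j)$ be the configuration of $M$ after $j$ letters. Let $u_j$ be the vector of operations at step $j$, so that $n_j=u_j(n_{j-1})$, and let $a_j\in\{0,1\}$ indicate acceptance. For $j\le0$, put $n_j=0$ and let $u_j$ do nothing. Let $\zeta_j$ be $n_{j-3}$ clipped to $[-4,4]^k$.

There is a finite automaton that reads $(x_j,\zeta_j)$ at step $j$ and is then in the state
\[
P_j=(q_j,u_{j-1},u_j,a_j).
\]
Indeed, clipping a counter to $[-4,4]$ does not affect whether it is zero after at most three operations. So $\zeta_j$, $u_{j-2}$ and $u_{j-1}$ give the zero pattern of $n_{j-1}$. With $q_{j-1}$ and $x_j$ this gives $q_j$ and $u_j$, then the zero pattern of $n_j$, and finally $a_j$.

\emph{The network.} There are three groups of units, whose stated contents are verified together by induction on $j$.

\begin{enumerate}
\item \emph{Control bits}, one for each triple $(P,x,\zeta)$, as in the construction of \citet{minsky}. After step $j\ge1$, exactly the bit $(P_{j-1},x_j,\zeta_j)$ is on. Any $0/1$-valued function $\phi$ of $P_j$ is then affine in $h_j$, also at $j=0$:
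\[
\phi(P_j)=\phi(P_0)+\sum_b\big(\phi(\mathrm{next}(b))-\phi(P_0)\big)\,b .
\]
The sum is over control bits, and $\mathrm{next}(b)$ is the state to which the triple of $b$ leads.

\item \emph{Counter cells}, $k$ in number, with $o=1$. After step $j$ they hold $n_{j-1}$. At step $j+1$ they apply $u_j$: the forget gate is $0$ exactly for a reset, the input gate is $1$ exactly for $\pm1$, and the candidate is positive exactly for $+1$. Each of these conditions is a function $\phi(P_j)$, and we use the pre-activation $\phi(P_j)-1/2$.

\item \emph{Sensor bits}, $8k$ in number. For each counter cell, with value $c$, and each $m\in\{1,2,3,4\}$, they test $c\ge m$ and $c\le-m$. Their pre-activations are
\[
\frac{\pm\tanh c-\frac12\big(\tanh m+\tanh(m-1)\big)}{\tanh m-\tanh(m-1)} .
\]
After step $j$ they describe $n_{j-2}$, and so encode $\zeta_{j+1}$.
\end{enumerate}

The control bit $(P,x,\zeta)$ must turn on at step $j$ when $8k+2$ conditions hold: $P_{j-1}=P$, $x_j=x$, and each sensor has the value prescribed by $\zeta$. Each condition has an indicator that is affine in $(x_j,h_{j-1})$. We use the sum of these indicators minus $8k+3/2$. The score is $a_j-1/2$. Spare units get biases $1$ and no other incoming or outgoing weights.

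There are $2|Q||\Sigma|144^k$ control bits, which gives the bound on $d_0(L)$.

\emph{Volume.} Each pre-activation and score is an inner product of weights with a vector of $1$-norm at most $d+2$. Changing every weight by at most $1/(4(d+2))$ therefore changes no saturated run and no decision. So $L_y=L$ on a cube around $y^*$ of volume $e^{-O(D\log D)}$. The entries of $y^*$ are $O(1)$, except for at most $d$ biases of size $O(k+1)$. Since $(k+1)^2\le d$ and $d^2\le D$, the squared Euclidean norm is $O(D)$ on the cube. The Gaussian density there is at least $e^{-O(D)}$. \qed

\section{The Limit Law of the Weights}\label{app:limit}

We use the classical heat kernel estimates that go back to \citet{nash} and \citet{aronson}, in the weighted form given by \citet{saloff}. Here $|\cdot|$ is the Euclidean norm.

\begin{fact}
Let $m$ be a smooth function on $\R^D$, bounded above and below by positive constants. The diffusion with generator $m^{-1}\dv(m\nabla\,\cdot\,)$ does not explode. Its semigroup is the self-adjoint semigroup on $L^2(m\,dx)$ associated with the form $\int m|\nabla u|^2$ on $H^1(\R^D)$. Its transition probabilities are $K_t(x,z)m(z)\,dz$ with $K_t$ symmetric, and there are $C>0$ and $0<a\le1$ such that, for all $t>0$ and $x,x',z$,
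\begin{align}
K_t(x,z)&\le Ct^{-D/2}e^{-|x-z|^2/(Ct)},\label{eq:G}\\
|K_t(x,z)-K_t(x',z)|&\le Ct^{-D/2}\big(|x-x'|/\sqrt t\big)^a.\label{eq:H}
\end{align}
\end{fact}

\paragraph{Proof of Theorem~\ref{thm:limit}}
The process $X$ is the diffusion of the Fact for $m=e^{-V}$. The rescaled process $X^T_t=X_{Tt}/\sqrt T$ is the diffusion for $m_T(x)=m(\sqrt T x)$. By scaling, its kernel satisfies \eqref{eq:G} and \eqref{eq:H} with the same constants.

As $T\to\infty$, $m_T$ converges boundedly and almost everywhere to $m_\infty=e^{-V_\infty}$. For each $\lambda>0$ we have $m_\infty(\lambda x)=m_\infty(x)$ almost everywhere. Let
\[
g_t(x)=(4\pi t)^{-D/2}e^{-|x|^2/(4t)},\qquad Z_\infty=\int m_\infty g_t .
\]
By scale invariance, $Z_\infty$ does not depend on $t$. Since $X_T/\sqrt{2T}=X^T_1/\sqrt2$, it suffices to show that the density of $X^T_1$ tends to $m_\infty g_1/Z_\infty$ in $L^1$.

\emph{Step 1: the Gaussian solves the limiting equation.} We claim that
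\begin{equation}\label{eq:weak}
\int m_\infty\big(\nabla g_t\cdot\nabla\varphi+\varphi\,\partial_tg_t\big)=0\qquad\text{for all }\varphi\in H^1(\R^D).
\end{equation}
By density we may take $\varphi$ smooth with compact support. Put $\psi=\varphi g_t$. Since $\partial_tg_t=\dv\nabla g_t$ and $\nabla g_t=-xg_t/(2t)$, the bracket equals $-\dv(x\psi)/(2t)$. By scale invariance, $\int m_\infty(x)\lambda^D\psi(\lambda x)\,dx$ does not depend on $\lambda$. Its derivative at $\lambda=1$ is $\int m_\infty\dv(x\psi)$, which is therefore zero.

\emph{Step 2: a Gaussian start remains close to this solution.} Fix $0<\epsilon<1/2$. Let $P^T$ be the semigroup of $X^T$, and for $\epsilon\le t\le1$ put
\[
u_t=P^T_{t-\epsilon}\,g_\epsilon,\qquad e_t=u_t-g_t .
\]
The curve $u_t$ is continuous in $L^2$. For $t>\epsilon$ it is differentiable in $L^2$, lies in $H^1$, and satisfies $\int m_T\varphi\,\partial_tu_t=-\int m_T\nabla u_t\cdot\nabla\varphi$ for all $\varphi\in H^1$. Taking $\varphi=e_t$ here and in \eqref{eq:weak}, and then applying Young's inequality, we obtain
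\begin{align*}
\frac12\frac{d}{dt}\int m_Te_t^2
&=-\int m_T|\nabla e_t|^2-\int(m_T-m_\infty)\big(\nabla g_t\cdot\nabla e_t+e_t\,\partial_tg_t\big)\\
&\le\int m_Te_t^2+\int\frac{(m_T-m_\infty)^2}{4m_T}\big(|\nabla g_t|^2+|\partial_tg_t|^2\big).
\end{align*}
The integral of the last term over $t\in[\epsilon,1]$ tends to $0$ as $T\to\infty$, by dominated convergence. Since $e_\epsilon=0$, Gr\"onwall's inequality gives $e_1\to0$ in $L^2$. Thus $m_Tu_1\to m_\infty g_1$ in $L^2$.

These functions are nonnegative. By symmetry of the kernel and conservation of mass,
\[
Z_T:=\int m_Tu_1=\int m_Tg_\epsilon\longrightarrow Z_\infty=\int m_\infty g_1 .
\]
Scheff\'e's lemma, applied along almost everywhere convergent subsequences, now gives convergence in $L^1$.

Let $\hat X^T$ be the diffusion for $m_T$ started at time $\epsilon$ with density $m_Tg_\epsilon/Z_T$. By symmetry of the kernel, its density at time $1$ is $m_Tu_1/Z_T$. We have shown that this density tends to $m_\infty g_1/Z_\infty$ in $L^1$.

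\emph{Step 3: the starting point is forgotten.} Below, $C'$ denotes constants independent of $T$ and $\epsilon$. The difference of the kernels from $x$ and $x'$ is bounded both by \eqref{eq:H} and by the sum of the two bounds \eqref{eq:G}. Take the geometric mean of these bounds and integrate over $z$. For times in $[1/2,1]$, this shows that the transition laws from $x$ and $x'$ are within $C'|x-x'|^{a/2}$ in total variation.

By \eqref{eq:G}, $\E|X^T_\epsilon|\le|X_0|/\sqrt T+C'\sqrt\epsilon$. The density of $\hat X^T_\epsilon$ is at most $C'g_\epsilon$, so $\E|\hat X^T_\epsilon|\le C'\sqrt\epsilon$. By the Markov property and Jensen's inequality, the laws of $X^T_1$ and $\hat X^T_1$ are within
\[
C'\big(|X_0|/\sqrt T+\sqrt\epsilon\big)^{a/2}
\]
in total variation. Combine this with Step 2, let $T\to\infty$, and then let $\epsilon\to0$. \qed

\section{Discrete Training Steps}\label{app:discrete}

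We prove Proposition~\ref{prop:discrete} by the standard Girsanov comparison \citep{dalalyan,raginsky}, with a step schedule that makes the total error finite. Constants $C$ may depend on everything except $\eta$, $\nu$ and time.

On the words of $S$, all activations are bounded uniformly in $\theta$. The functions $\sigma$, $\tanh$ and $\ell$ have bounded first and second derivatives. By the chain rule, there is therefore a $b\ge1$ with
\[
\|\nabla^2\Lambda(\theta)\|\le C(1+|\theta|)^b .
\]
By \eqref{eq:G} and the Markov property, $\E|\theta_t-\theta_{t'}|^r\le C_r|t-t'|^{r/2}$ for every $r>0$. The mean value theorem and the Cauchy--Schwarz inequality then give, for $t_\nu\le t\le t_{\nu+1}$,
\[
\E\big|\nabla\Lambda(\theta_t)-\nabla\Lambda(\theta_{t_\nu})\big|^2\le C(1+t_{\nu+1})^b\,\eta_\nu .
\]

The discrete iterates are the values, at the times $t_\nu$, of the process that follows \eqref{eq:train} with its drift frozen at the start of each interval $[t_\nu,t_{\nu+1})$. Neither process explodes. Fix a finite time interval, and stop both processes when they leave a large ball, so that both drifts are bounded. By Girsanov's theorem, the relative entropy of the stopped law of \eqref{eq:train} with respect to the stopped frozen process is at most
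\[
\frac\beta4\sum_{\nu\ge0}\int_{t_\nu}^{t_{\nu+1}}\E\big|\nabla\Lambda(\theta_t)-\nabla\Lambda(\theta_{t_\nu})\big|^2dt
\le C\eta^2\sum_{\nu\ge0}(\nu+1)^{b(1-\alpha)-2\alpha}.
\]
Here we used $t_{\nu+1}\le C(\nu+1)^{1-\alpha}$. The series converges when $(b+1)/(b+2)<\alpha<1$. Pinsker's inequality bounds the total variation by $C\eta$, independently of the time interval and the ball. Letting the radius of the ball tend to infinity completes the proof. \qed

\section{Groups that Counters Can Track}\label{app:groups}

We prove Theorem~\ref{thm:groups}. Letting counters take infinite values is a device of \citet{karp}. Obtaining a subgroup of finite index from the loops of an automaton is standard in work on blind counters \citep{eko}.

\paragraph{Virtually abelian groups}
Such a group, if finitely generated, has a subgroup $H\cong\Z^r$ of finite index. Fix representatives of its right cosets, including the identity. Write the product of the letters read so far as $hg$, with $h\in H$ and $g$ a representative. The machine keeps $g$ in its state and $h$ in $r$ counters. On a letter $x$ we have $gx=h'g'$, where $h'\in H$ and the representative $g'$ depend only on $g$ and $x$. The machine adds $h'$ to the counters and moves to $g'$. It accepts when $g$ is the identity and all counters are zero. Additions of fixed integers can be reduced to unit steps by keeping residues in the state \citep[Theorem 2]{merrill20}.

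\paragraph{The converse}
An \emph{extended machine} is a counter machine in which each transition also emits a vector of $\Z^r$, for some $r\ge0$. The emission of a run is the sum of these vectors. Call a configuration $e$ \emph{faithful} if any two words that lead from $e$ to the same configuration with the same emission are equal in $\Gamma$. By cancellation in $\Gamma$, every configuration reachable from a faithful one is faithful.

The initial configuration of a machine for the word problem is faithful, with $r=0$. Indeed, if $u$ and $v$ lead to the same configuration, then $uv^{-1}$ is accepted because $vv^{-1}$ is. So it suffices to prove the following statement, by induction on the number $k$ of counters:

\begin{quote}
If an extended machine has a faithful configuration, then $\Gamma$ is virtually abelian.
\end{quote}

Let $\Omega$ be the set of configurations reachable from a faithful one, and let $\bar\Omega$ be its closure in the compact space $Q\times(\Z\cup\{\pm\infty\})^k$. An infinite counter tests as nonzero and stays unchanged unless it is reset. With this convention each letter acts continuously, and so maps $\bar\Omega$ into itself. Call a configuration \emph{finite} if all its counters are finite.

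\emph{Case 1: from some $e\in\bar\Omega$, no word leads to a finite configuration.} Replace $e$ by a configuration reachable from it that has the fewest infinite counters, and let $J\ne\emptyset$ be the set of those counters. A finite counter never becomes infinite. By minimality, no run from $e$ resets a counter in $J$.

Form a new extended machine by deleting the counters in $J$, answering ``nonzero'' to their tests, and appending their increments to the emitted vector. A transition that resets a counter in $J$ emits $0$ in that coordinate. Let $e'$ be $e$ with the counters in $J$ deleted.

We claim that $e'$ is faithful. Suppose that $u$ and $v$ lead from $e'$ to the same configuration with the same emission. Choose $e''\in\Omega$ that agrees with $e$ in its state and finite counters, and whose counters in $J$ exceed $\max(|u|,|v|)$ in absolute value. On $u$ and on $v$, the original machine uses the same transitions from $e''$ as from $e$. The two runs from $e''$ thus end in the same state, with the same counters outside $J$, the same net changes in $J$, and the same emission. As $e''$ is faithful, $u=v$ in $\Gamma$. The new machine has fewer counters, so the induction hypothesis applies.

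\emph{Case 2: from every $e\in\bar\Omega$, some word leads to a finite configuration.} This case includes $k=0$. Finite configurations are isolated points. By continuity, the word chosen for $e$ therefore takes a whole neighborhood of $e$ to a single configuration. By compactness, there are a finite set of words $W$ and a finite set $E\subseteq\Omega$ such that every member of $\Omega$ is taken into $E$ by some word of $W$.

Since $E$ is finite, we can choose $e_*\in E$ that is reachable from every member of $E$ reachable from $e_*$. Fix a return word for each such member, and append these words to the words of $W$. This gives a finite set $W'$ such that, for every word $u$, some $uw$ with $w\in W'$ is a loop at $e_*$.

If $u$ and $v$ are loops at $e_*$, then $uv$ and $vu$ are loops with the same emission. Since $e_*$ is faithful, $u$ and $v$ commute in $\Gamma$. The loops therefore generate an abelian subgroup $H$, and $\Gamma=\bigcup_{w\in W'}Hw^{-1}$. So $H$ has finite index. \qed

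\end{document}
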